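# Optimal Sensitivity Bounds for Principal Subspaces under One-Row Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) supplies features to many learning systems, so its output should change little when one data point is removed. Classical bounds on this change need an eigengap, and the best rate without one has been unknown. We determine it. Among randomized algorithms whose expected fraction of explained variance is within $\varepsilon$ of the rank-$k$ optimum, the least possible average sensitivity on $n$ points is $\Theta(\min\{k,\log(1+k/(\varepsilon n))\})$. The least possible worst-case sensitivity is $\Theta(\min\{k,\log(1/\varepsilon)\})$. Gaussian subspace iteration attains both rates, with no dependence on the ambient dimension, the row norms or the conditioning. For relative error, our upper and lower bounds differ by at most a factor $O(\log 2k)$. The proof rests on the interlacing of eigenvalues under a rank-one update.

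## 1 Introduction

Data sets change one record at a time, and the principal subspace computed from them changes too. The size of this change matters in three ways. It determines whether reported components survive the loss of an observation, how far downstream features move after a deletion request, and the cost of maintaining a low-rank model on a stream.

Varma and Yoshida [2] formalized such questions through *average sensitivity*: the earth mover's distance between an algorithm's output distributions before and after a random input element is deleted. For exact spectral methods, the known stability bounds need separated eigenvalues. Examples are the Davis–Kahan theorem [3], sensitivity bounds for PCA [4], and the analysis of spectral clustering by Peng and Yoshida [5].

The closest gap-free result we know is due to Dong and Yoshida [6]. Their coreset method has relative error $\varepsilon$ and average sensitivity $\tilde O(k/(\varepsilon^2n))$ in total variation. For the squared distance between projectors, this gives $\tilde O(k^2/(\varepsilon^2n))$. Woodruff and Zhou [7] use that distance to measure recourse on streams. They also assert that, for well-conditioned inputs, the exact optimum moves by only a constant under a rank-one update ([7, §1.1]; see also [8, §7.5.2]). For real matrices this fails: Lemma 3.8 gives a movement of order $k$ at condition number at most $3$.

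This leaves the following question: *without an eigengap, how insensitive to one data point can an accurate PCA algorithm be?* We show that the optimal average sensitivity is
$$\Theta\Big(\min\Big\{k,\ \log\Big(1+\frac{k}{\varepsilon n}\Big)\Big\}\Big).$$

We start from the idea of Anh, Dik and Anh [1], who treat the insertion of a simplex as a rank-one update of a Laplacian and confine each eigenvalue to an interlacing corridor. These corridors are disjoint, so during the update at most one eigenvalue crosses any given level. We turn this fact about eigenvalues into a bound on subspaces. We do not use the numerical bound stated in [1].

The paper makes three contributions.

1. **A gap-free upper bound.** Subspace iteration with $q$ steps has worst-case sensitivity $O(\log(1+q))$ and average sensitivity $O(\log(1+qk/n))$.
2. **A matching lower bound.** No randomized algorithm of the same additive accuracy does better, whatever its running time.
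3. **Relative error.** In projector distance, the bound $\tilde O(k^2/(\varepsilon^2n))$ improves to $O(k\log(2k)/(\varepsilon n))$.

Section 2 sets up the problem, Section 3 states and proves the theorem, and Section 4 lists what remains open.

## 2 Problem Setup

Throughout, $1\le k<d$. The letters $C,c$ denote positive absolute constants that may change between uses, and $\|\cdot\|_*$ is the nuclear norm.

### 2.1 Accuracy and sensitivity

The data are the rows of $A\in\mathbb R^{n\times d}$. The Gram matrix $G=A^\top A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and $\mathrm{OPT}=\sum_{j>k}\lambda_j$. An algorithm assigns to each $A$ a distribution $\mathcal A(A)$ on rank-$k$ orthogonal projectors $P$.

**Definition 2.1 (Accuracy).** An algorithm is *$\varepsilon$-accurate* if, for every $A$,
$$\mathbb E\|A-AP\|_F^2\le \mathrm{OPT}+\varepsilon\|A\|_F^2 .$$
It is *relatively $\varepsilon$-accurate* if the right side can be replaced by $(1+\varepsilon)\mathrm{OPT}$.

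The first condition says that the expected fraction of explained variance is within $\varepsilon$ of the best. The second implies the first.

**Definition 2.2 (Sensitivity).** Let $\mathsf D(\mu,\mu')=\inf\mathbb E\|P-P'\|_F^2$, taken over all couplings of $P\sim\mu$ and $P'\sim\mu'$. Let $A^{-i}$ be $A$ without row $i$. The *average sensitivity* on $A$ is
$$\frac1n\sum_{i=1}^n\mathsf D\big(\mathcal A(A),\mathcal A(A^{-i})\big).$$
The *worst-case sensitivity* is the supremum of a single term over all $A$ and $i$.

For coordinate subspaces, $\|P-P'\|_F^2$ is the Hamming distance used in [2]. As there, the coupling may depend on the two inputs. We always have $\mathsf D\le2k$.

### 2.2 Subspace iteration

**Definition 2.3 (Subspace iteration; see [9]).** Let $q\ge1$ be an integer, and let $\Omega$ be a $d\times k$ standard Gaussian matrix. The algorithm $\mathcal A_q$ returns the projector onto
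$$\operatorname{range}(G^q\Omega)+(\operatorname{range}\Omega\cap\ker G).$$
We denote its law by $\mu_G$ and write $\mathsf D(G,G')=\mathsf D(\mu_G,\mu_{G'})$.

The second summand matters only when $\operatorname{rank}G<k$. Almost surely, the displayed space is the limit of $\operatorname{range}((G+\eta I)^q\Omega)$ as $\eta\downarrow0$. Our upper bounds pass to this limit. In proving them we may therefore assume that $G\succ A^\top A$, so that all Gram matrices involved are positive definite.

Put $m=2q$. The law $\mu_G$ does not change when $G$ is rescaled. By rotation invariance, it is the law of the projector onto $\operatorname{range}(S\Omega)$ for every square $S$ with $SS^\top=G^m$. By sign symmetry, $\mathbb EP$ is diagonal in every eigenbasis of $G$. Its diagonal entries $p_j$ sum to $k$. We also define a smoothed count of the eigenvalues above $1$:
$$X_j=\frac{\lambda_j^m}{1+\lambda_j^m},\qquad N(G)=\sum_jX_j .$$

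### 2.3 Single row deletion and rank-one structure

Deleting a row $a$ gives $G'=G-aa^\top$. Its eigenvalues satisfy $\lambda_j\ge\lambda_j'\ge\lambda_{j+1}$. Let $G_t=G'+taa^\top$ for $t\in[0,1]$. We use three consequences of interlacing.

First, $N(G_t)$ is nondecreasing in $t$, and telescoping gives
$$0\le N(G)-N(G')\le1. \tag{1}$$

Second, let $x_j(t)=\log\lambda_j(G_t)$. By analytic perturbation theory [10, Ch. II], for all but finitely many $t$ there is an eigenbasis of $G_t$ in which $y=G_t^{-1/2}a$ satisfies $\dot x_j=y_j^2$. The intervals $(x_j(0),x_j(1))$ are disjoint. If $\Xi$ is their union, then for every measurable $f\ge0$,
$$\int_0^1\sum_jy_j^2f(x_j)\,dt=\int_\Xi f(x)\,dx. \tag{2}$$
The indicator of $\Xi$ is Krein's spectral shift function [11] on a logarithmic scale.

Third, fix an eigenbasis $v_j$ of $G$. Put $\ell_j=\langle a,v_j\rangle^2/\lambda_j$ and $L_r=\sum_{j\le\min(r,d)}\ell_j$. Summed over all rows, each $\ell_j$ totals at most $1$. The compression of $G'$ to $v_1,\dots,v_r$ has determinant $(1-L_r)\prod_{j\le r}\lambda_j$, so Cauchy interlacing gives
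$$\sum_{j\le r}\log(\lambda_j/\lambda'_j)\le-\log(1-L_r)\le 2L_r\qquad\text{whenever }L_r\le\tfrac12. \tag{3}$$

### 2.4 Restated objective

We seek the smallest sensitivity that an $\varepsilon$-accurate algorithm can guarantee on all inputs. The table collects the notation.

| Symbol | Meaning |
|---|---|
| $G,\ G'$ | Gram matrices with and without the row $a$ |
| $P,\ Q=I-P$ | Output projector and its complement |
| $q,\ m=2q$ | Number of iterations and covariance exponent |
| $p_j$ | $\mathbb EP_{jj}$ in an eigenbasis |
| $X_j,\ N$ | Smoothed indicator of $\lambda_j>1$, and its sum |
| $L_r$ | Rank-$r$ leverage score of $a$ |
| $\Xi$ | Set swept by the log-eigenvalues |

## 3 Quantitative bound for subspace drift

### 3.1 Main theorem

**Theorem 3.1 (Optimal one-row sensitivity of PCA).** *There are absolute constants $C,c,\varepsilon_0>0$ such that the following hold.*

*(a) The worst-case sensitivity of $\mathcal A_q$ is at most $C\log(1+q)$. Its average sensitivity on every $A\in\mathbb R^{n\times d}$ is at most $C\log(1+qk/n)$.*

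*(b) Let $0<\varepsilon\le1$. Then $\mathcal A_q$ is $\varepsilon$-accurate if $q\ge16/\varepsilon$, and relatively $\varepsilon$-accurate if $q\ge70\log(2k)/\varepsilon$.*

*(c) Let $d\ge2k$, $n\ge6k$ and $0<\varepsilon\le\varepsilon_0$. Every $\varepsilon$-accurate algorithm has average sensitivity at least $c\min\{k,\log(1+k/(\varepsilon n))\}$ on some $A\in\mathbb R^{n\times d}$.*

Taking $q=\lceil16/\varepsilon\rceil$ and using $\mathsf D\le2k$ gives the announced average rate in the range of (c). Taking $n=6k$ in (c) shows that the optimal worst-case sensitivity is $\Theta(\min\{k,\log(1/\varepsilon)\})$.

For relative error, put $\rho=k/(\varepsilon n)$. Up to constants and the cap at $k$, the optimal average sensitivity lies between $\log(1+\rho)$ and $\log(1+\rho\log2k)$. These agree when $\rho\ge\log 2k$ or $k$ is bounded.

### 3.2 Theoretical guarantees

The proof uses seven lemmas. The first three locate the output and establish accuracy. The next three bound its movement, and the last supplies the hard instance.

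**Lemma 3.2 (Inverse Wishart tail with unequal weights).** *Let $g,\omega_1,\dots,\omega_h$ be independent standard Gaussian vectors in $\mathbb R^k$, and let $\sigma_1,\dots,\sigma_h>0$. Put $W=\sum_j\sigma_j\omega_j\omega_j^\top$ and $\tau=g^\top W^{-1}g$. If*
$$\nu:=\sum_j\frac{\sigma_j}{1+\sigma_j}-k+1>0,$$
*then $\Pr(\tau>s)\le s^{-\nu/2}$ for all $s>0$.*

The bound has no dimensional prefactor and allows $\nu<1$. We need both properties, because (1) leaves only half a unit of room on each side of $k$.

*Proof.* The hypothesis forces $h\ge k$. We may assume $h\ge k+1$, by appending a vector whose weight tends to zero.

Let $P$ project onto the column space of the matrix with rows $\sqrt{\sigma_j}\,\omega_j^\top$, so that $P_{jj}=\sigma_j\omega_j^\top W^{-1}\omega_j$. In this proof, put
$$X_j=\frac{\sigma_j}{1+\sigma_j},\qquad c_j=\omega_j^\top W^{-1}g,\qquad z=\frac1\tau\sum_jX_j\sigma_jc_j^2,\qquad \alpha=\sum_j(1-X_j)P_{jj}.$$
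The vector with entries $c_j\sqrt{\sigma_j/\tau}$ has length one and lies in the range of $P$. Hence $0\le z\le1$ and $\alpha\ge1-z$. Also, $\sum_jX_j(1-P_{jj})=\alpha+\nu-1$.

Let $\partial_j$ be the derivative along the rotation with $\partial_jg=\omega_j$ and $\partial_j\omega_j=-g$. Since $\partial_jW=-\sigma_j(g\omega_j^\top+\omega_jg^\top)$,
$$\partial_j\tau=2c_j(1+\sigma_j\tau),\qquad \partial_jc_j=-\tau(1-P_{jj})+P_{jj}/\sigma_j+\sigma_jc_j^2 .$$

Let $\psi$ be smooth and nondecreasing, zero on $[0,1]$, and eventually constant. The function $\psi(\tau)c_j/\tau$ is smooth along almost every orbit of the rotation, because the other $h-1$ vectors span $\mathbb R^k$. Its derivative is bounded, because $\sigma_jc_j^2\le\tau$. The rotation preserves Gaussian measure, so this derivative has mean zero. Multiplying by $X_j$ and summing over $j$ gives
$$2\,\mathbb E\big[\psi'(\tau)(1-z+\tau z)\big]=\mathbb E\Big[\psi(\tau)\Big(\nu-(1-z)+\alpha\Big(1-\frac1\tau\Big)+\frac{2(1-z)}\tau\Big)\Big].$$
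For $\tau\ge1$, the factor multiplying $\psi$ is at least $\nu$, and $1-z+\tau z\le\tau$. Thus
$$\nu\,\mathbb E\psi(\tau)\le2\,\mathbb E[\tau\psi'(\tau)].$$

Apply this to $\psi(\cdot/s)$ for $s\ge1$, where $\psi=1$ on $[1+\delta,\infty)$. The function $\Psi(s)=\mathbb E\psi(\tau/s)$ then satisfies $s\Psi'(s)\le-\frac\nu2\Psi(s)$. Therefore $\Pr(\tau>(1+\delta)s)\le\Psi(s)\le s^{-\nu/2}$. Let $\delta\downarrow0$. For $s<1$ the claim is trivial. ∎

**Lemma 3.3 (Localization).** *If $|N(G)-k|\le\frac12$, then for every $j$,*
$$p_j\le2\lambda_j^{m/8},\qquad 1-p_j\le2\lambda_j^{-m/8}.$$

The output is thus undecided only on a window of logarithmic width about $1/m$. Dereziński et al. [12] approximate $\mathbb EP$ more precisely under a stable-rank condition. Here we need a bound for every spectrum.

*Proof.* Put $\sigma_i=\lambda_i^m$. The first inequality is trivial if $\sigma_j>\frac13$, so assume otherwise. By the Sherman–Morrison formula, $P_{jj}=\sigma_j\tau/(1+\sigma_j\tau)$, where $\tau$ is as in Lemma 3.2 with weights $(\sigma_i)_{i\ne j}$. Since $X_j\le\frac14$, we have $\nu\ge\frac14$. Hence
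$$p_j\le\int_0^1\Pr(\sigma_j\tau>u)\,du\le\int_0^1(\sigma_j/u)^{1/8}du\le2\sigma_j^{1/8}.$$
The range of $Q$ is $G^{-q}(\operatorname{range}\Omega)^\perp$, which is distributed as the rank-$(d-k)$ output for $G^{-1}$. Since $N(G^{-1})=d-N(G)$, the second inequality follows from the first. ∎

**Lemma 3.4 (Accuracy).** *Let $\mathcal E=\mathbb E\operatorname{tr}(QG)-\mathrm{OPT}$. If $m\ge32$, then $\mathcal E\le\frac{24}m\operatorname{tr}G$. If also $m\ge16\log2k$, then $\mathcal E\le\frac{48+64\log2k}m\,\mathrm{OPT}$.*

Errors inside the window are cheap, and errors outside it are rare. Neither bound involves $d$.

*Proof.* Rescale $G$ so that $N(G)=k+\frac12$. Since $\sum_jp_j=k$,
$$\mathcal E=\sum_{j\le k}(1-p_j)(\lambda_j-1)+\sum_{j>k}p_j(1-\lambda_j).$$
For $u\ge0$ we have $(e^u-1)e^{-mu/16}\le ue^{-mu/32}\le12/m$. By Lemma 3.3, each term of the second sum is at most $24\lambda_j/m$. A positive term of the first sum, with $\lambda_j=e^u$, is at most $\frac{24}me^{-mu/16}\le24\lambda_j/m$. This proves the first claim.

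For the second, $X_j\le\lambda_j$ gives $\mathrm{OPT}\ge\sum_{j>k}X_j\ge\frac12$, and Lemma 3.3 gives $p_j\le2\lambda_j$. Put $\gamma=16\log(2k)/m\le1$. In the first sum, the terms with $u>\gamma$ total at most $12/m\le24\,\mathrm{OPT}/m$. The others total at most
$$2\gamma\sum_{j\le k}(1-p_j)=2\gamma\sum_{j>k}p_j\le4\gamma\,\mathrm{OPT}.$$
The second sum is at most $24\,\mathrm{OPT}/m$. ∎

**Lemma 3.5 (One-row logarithmic bound).** *For $G'=G-aa^\top\succ0$,*
$$\mathsf D(G,G')\le C\log(2+mL_{2k+1}).$$

This is the central use of interlacing. By (1), a single window serves for the whole update. By (2), eigenvalues sweep through that window at most once, however large $a$ is. The transport below is analogous to Hastings' quantum belief propagation [13].

*Proof.* Rescale $G$ and $G'$ by a common factor so that $N(G)+N(G')=2k$. By (1), Lemma 3.3 applies to every $G_t$.

*Step 1: the coupling.* Put $\Sigma_t=G_t^m$, and let $M_t$ be the symmetric solution of $M\Sigma+\Sigma M=\dot\Sigma$. In the eigenbasis used for (2),
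$$M_{ij}=y_iy_jK(x_i-x_j),\qquad K(w)=\frac{\tanh(mw/2)}{2\sinh(w/2)},\qquad K(0)=\frac m2.$$
Solve $\dot S=MS$ with $S_0=G_0^q$. Uniqueness for linear differential equations gives $S_tS_t^\top=\Sigma_t$. So the projector $P_t$ onto $\operatorname{range}(S_t\Omega)$ has law $\mu_{G_t}$, and $\dot P=QMP+PMQ$. Since $P_1-P_0$ has operator norm at most one,
$$\mathsf D(G,G')\le\mathbb E\|P_1-P_0\|_*\le2\int_0^1\mathbb E\|QMP\|_*\,dt.$$

*Step 2: splitting at the threshold.* Let $\Pi_+$ and $\Pi_-$ project onto the coordinates with $x_j\ge0$ and $x_j<0$. Let $J=\operatorname{diag}(e^{-|x_j|})$. For $w>0$,
$$(1+e^{-mw})K(w)=\sum_{r=0}^{m-1}e^{-(r+1/2)w}.$$
It follows that $\Pi_-M\Pi_+=M^0-J^m\Pi_-M\Pi_+J^m$, where
$$M^0=\sum_{r=0}^{m-1}(\Pi_-J^{r+1/2}y)(\Pi_+J^{r+1/2}y)^\top .$$
Writing $M=\Pi_+M+\Pi_-M\Pi_-+\Pi_-M\Pi_+$, we obtain
$$\|QMP\|_*\le\|Q\Pi_+M\|_*+\|P\Pi_-M\|_*+\|J^m\Pi_-M\|_*+\|M^0\|_*. \tag{4}$$

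*Step 3: the first three terms.* Each has the form $\|Z\Pi_\pm M\|_*$, where $\mathbb EZ^\top Z$ is diagonal with entries at most $2e^{-m|x_j|/8}$ on the selected coordinates. For $Z=Q$ and $Z=P$, this is Lemma 3.3. We treat $\Pi_+$; the case of $\Pi_-$ follows by the reflection $x\mapsto-x$.

For $s\ge0$, let $y^{(s)}$ have entries $y_i\mathbf 1[x_i\ge s]$. The fundamental theorem of calculus gives
$$\Pi_+M=y^{(0)}\big(y_jK(-x_j)\big)_j^\top+\int_0^\infty y^{(s)}\big(y_jK'(s-x_j)\big)_j^\top ds.$$
By (2),
$$\int_0^1\mathbb E|Zy^{(s)}|^2dt\le\int_s^\infty2e^{-mx/8}dx=\frac{16}me^{-ms/8}.$$
Also by (2), the time integrals of the squared lengths of the two row vectors are at most $\|K\|_{L^2}^2$ and $\|K'\|_{L^2}^2$. The Cauchy–Schwarz inequality yields
$$\int_0^1\mathbb E\|Z\Pi_+M\|_*\,dt\le\frac4{m^{1/2}}\|K\|_{L^2}+\frac{64}{m^{3/2}}\|K'\|_{L^2}.$$
Write $K(w)=m\kappa(mw)\chi(w)$, with $\kappa(u)=\tanh(u/2)/u$ and $\chi(w)=w/(2\sinh(w/2))$. The functions $\kappa,\kappa'$ are square integrable, and $\chi,\chi'$ are bounded. Hence $\|K\|_{L^2}\le Cm^{1/2}$ and $\|K'\|_{L^2}\le Cm^{3/2}$. The first three terms of (4) therefore contribute $O(1)$.

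*Step 4: the last term.* Put $\xi=\min\{1,|\Xi\cap[0,\infty)|\}$. By (2),
$$\int_0^1|\Pi_-J^{r+1/2}y|^2dt\le\frac1{2r+1},\qquad \int_0^1|\Pi_+J^{r+1/2}y|^2dt\le\min\Big\{\xi,\frac1{2r+1}\Big\}.$$
Applying Cauchy–Schwarz and splitting the sum at $r=1/\xi$ gives
$$\int_0^1\|M^0\|_*\,dt\le\sum_{r=1}^{2m}\sqrt{\frac{\min\{\xi,1/r\}}r}\le3+\log(1+2m\xi).$$
Since $N(G)\le k+\frac12$, at most $2k+1$ eigenvalues of $G$ are at least $1$. Only these contribute to $\xi$. If $L_{2k+1}\le\frac12$, then (3) gives $\xi\le2L_{2k+1}$. Otherwise the same inequality holds because $\xi\le1$. ∎

For rows of small leverage we need a bound that tends to zero. For any list $\lambda$ of at least $k$ positive numbers, define
$$F(\lambda)=\mathbb E\log\det\sum_j\lambda_j^m\omega_j\omega_j^\top ,$$
with independent standard Gaussian $\omega_j\in\mathbb R^k$. This function is symmetric and increasing. By the Cauchy–Binet formula, it is convex in $(\log\lambda_j)_j$, and its partial derivatives in these variables are $mp_j$. Convexity and symmetry imply $p_1\ge\dots\ge p_d$.

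**Lemma 3.6 (Volume controls movement).** *If $G\succeq G'\succ0$ have spectra $\lambda$ and $\lambda'$, then $\mathsf D(G,G')\le2\big(F(\lambda)-F(\lambda')\big)$.*

We couple through the optimal linear map between two Gaussians [14]. Furuta's inequality [15] shows that this map is expanding. It states that $A\succeq B\succeq0$ implies $(B^rA^pB^r)^{1/s}\succeq B^{(p+2r)/s}$ whenever $p,r\ge0$, $s\ge1$ and $(1+2r)s\ge p+2r$.

*Proof.* Define
$$T=G'^{-q}\big(G'^{\,q}G^{2q}G'^{\,q}\big)^{1/2}G'^{-q}.$$
Then $TG'^{\,m}T=G^m$. Furuta's inequality with $(r,p,s)=(q,2q,2)$ gives $T\succeq I$.

Let $Y=G'^{\,q}\Omega$, and let $U$ be an orthonormal basis of its range. Put $P'=UU^\top$, and let $P$ project onto $\operatorname{range}(TY)$. Since $TY$ has the law of $G^q\Omega$, this couples $\mu_{G'}$ and $\mu_G$. Moreover,
$$U^\top PU=(U^\top TU)(U^\top T^2U)^{-1}(U^\top TU),\qquad\det(U^\top TU)\ge1.$$
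Using $1-u\le-\log u$, we find
$$\|P-P'\|_F^2=2\operatorname{tr}(I-U^\top PU)\le2\log\det(U^\top T^2U)=2\log\frac{\det(Y^\top T^2Y)}{\det(Y^\top Y)}.$$
Take expectations. ∎

**Lemma 3.7 (Total over all rows).** *We have $\sum_{i=1}^n\mathsf D(G,G-a_ia_i^\top)\le Cmk$.*

Convexity handles the leading eigenvalues. Interlacing reduces the movement of all remaining eigenvalues to the removal of a single one.

*Proof.* At most $4k+16$ rows have $L_{2k+8}>\frac12$. By Lemma 3.5, they contribute $O(k\log(2+m))=O(mk)$.

For any other row, let $r\le d$ be the largest index with $L_r\le\frac12$. Then $r=d$ or $r\ge2k+8$. Put
$$\tilde\lambda=(\lambda_1',\dots,\lambda_r',\lambda_{r+1},\dots,\lambda_d).$$
Convexity, followed by summation by parts with (3) and the monotonicity of $p_j$, gives
$$F(\lambda)-F(\tilde\lambda)\le m\sum_{j\le r}p_j\log\frac{\lambda_j}{\lambda_j'}\le2m\sum_jp_j\ell_j.$$
The sum of the right side over rows is at most $2mk$.

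It remains to bound $F(\tilde\lambda)-F(\lambda')$ for rows with $2k+8\le r<d$. Differences of $F$ are scale invariant, so if such rows exist we may rescale to have $N(G)=k+4$.

Let $\hat\lambda$ be $\tilde\lambda$ with the entry $\lambda_{r+1}$ removed. By interlacing, $F(\lambda')\ge F(\hat\lambda)$, and $\hat\lambda$ dominates $(\lambda_2,\dots,\lambda_d)$ entrywise. Form $\tau$ as in Lemma 3.2 with weights $\hat\lambda_j^m$. Then $\nu\ge4$, so $\mathbb E\tau\le2$. Also $X_{r+1}\le(k+4)/(r+1)\le\frac12$. Hence
$$F(\tilde\lambda)-F(\lambda')\le\mathbb E\log(1+\lambda_{r+1}^m\tau)\le2\lambda_{r+1}^m\le4X_{r+1}\le8\sum_jX_j\ell_j .$$
The last step uses $L_{r+1}>\frac12$ and the monotonicity of $X_j$. The sum over rows is at most $8(k+4)$. Lemma 3.6 finishes the proof. ∎

**Lemma 3.8 (One update turns many directions).** *There is an absolute $\beta>0$ with the following property. For every $h\ge1$ there are symmetric $2h\times2h$ matrices $H$ and $H'=H+uu^\top$, with $|u|^2\le\frac23$, each having $h$ eigenvalues in $[4^{-h},\frac12]$ and $h$ in $[-\frac12,-4^{-h}]$. Their positive spectral projectors satisfy $\|\Pi-\Pi'\|_F^2\ge2\beta^2h$.*

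Each dyadic scale around zero contributes a fixed rotation. This is a finite version of Anderson's orthogonality catastrophe [16]. The pair $I+H$, $I+H'$ is the well-conditioned example announced in the introduction.

*Proof.* We use Löwner's formula. If $\zeta'_1>\zeta_1>\zeta'_2>\dots>\zeta_{2h}$, then $\operatorname{diag}(\zeta)+uu^\top$ has spectrum $\zeta'$ exactly when
$$u_j^2=\frac{\prod_i(\zeta'_i-\zeta_j)}{\prod_{i\ne j}(\zeta_i-\zeta_j)}.$$
This follows by evaluating characteristic polynomials at each $\zeta_j$. Interlacing makes the right side positive.

Put $c_j=4^{-j}$ and $b_j=2c_j$ for $1\le j\le h$. Give $H$ the spectrum $\{c_j,-b_j\}$ and $H'$ the spectrum $\{b_j,-c_j\}$. These strictly interlace, and comparing traces gives $|u|^2\le\frac23$. The unit eigenvector $e_j$ of $H$ for $-b_j$ satisfies
$$\langle u,e_j\rangle^2=2b_j\prod_i\frac{|b_j-c_i|}{b_j+c_i}\prod_{i\ne j}\frac{b_i+b_j}{|b_i-b_j|}\ge2b_j\beta,\qquad\beta=\prod_{r\ge1}\Big(\frac{1-2^{-r}}{1+2^{-r}}\Big)^2>0.$$
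The pair $(-H',-H)$ has the same spectra as $(H,H')$. So the same bound holds for the unit eigenvector $f_j$ of $H'$ for $b_j$. Finally,
$$2b_j\langle f_j,e_j\rangle=f_j^\top(H'-H)e_j=\langle u,f_j\rangle\langle u,e_j\rangle .$$
Thus $|\langle f_j,e_j\rangle|\ge\beta$, and $\|\Pi-\Pi'\|_F^2=2\|(I-\Pi)\Pi'\|_F^2\ge2\beta^2h$. ∎

**Completion of the proof of Theorem 3.1.**

*Part (a).* Since $L_{2k+1}\le1$, Lemma 3.5 gives the worst-case bound. If $mk\le n$, Lemma 3.7 bounds the average sensitivity by $Cmk/n$. If $mk>n$, Lemma 3.5 and Jensen's inequality bound it by $C\log(2+m(2k+1)/n)$. In each case the bound is $O(\log(1+qk/n))$.

*Part (b).* This is Lemma 3.4 with $m=2q$.

*Part (c).* Put $c_0=\beta^2/192$ and $\varepsilon_0=c_0/4$. Take integers $h,R\ge1$ with
$$h\le k,\qquad R\le\frac{nh}{2k},\qquad\varepsilon R4^h\le c_0. \tag{5}$$
Let $B=\lfloor k/h\rfloor\ge k/(2h)$. For each $x\in\{0,1\}^B$, build a data set $A_x$ from the following rows.

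- On the $b$-th of $B$ disjoint blocks of $2h$ coordinates, take $2h$ fixed rows with Gram matrix $I+H/(2R)-uu^\top/2\succ0$. Follow them by $R+x_b$ consecutive copies of $u/\sqrt{2R}$.
- On each of $k-Bh$ further coordinates, take one row of squared length $2$.
- Add a fixed number of zero rows, so that $A_x$ has exactly $n$ rows when $x$ has $\lceil B/2\rceil$ ones.

This uses at most $2k$ coordinates and at most $BR+3k\le n$ nonzero rows.

Block $b$ has Gram matrix $I+H/(2R)$ if $x_b=0$, and $I+H'/(2R)$ if $x_b=1$. Hence $\lambda_k-\lambda_{k+1}\ge4^{-h}/R$ and $\|A_x\|_F^2\le4k$. The optimal projector $P_x^*$ has diagonal block $\Pi$ or $\Pi'$ in position $b$, according to $x_b$. The excess error of any $P$ is at least $\frac12(\lambda_k-\lambda_{k+1})\|P-P_x^*\|_F^2$. So $\varepsilon$-accuracy implies
$$\mathbb E\|P-P^*_x\|_F^2\le8\varepsilon kR4^h\le8c_0k. \tag{6}$$

Choose $x$ uniformly among strings with $\lceil B/2\rceil$ ones. Choose $b$ uniformly among those ones, and let $x'$ be $x$ with that bit cleared. Given $x$, the index $b$ is uniform on at least $B/2$ values, and the same is true given $x'$. By (6), the expected squared error in diagonal block $b$ is at most $16c_0k/B\le32c_0h$ on each of the two inputs.

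Apply $\|Y_1+Y_2+Y_3\|_F^2\le3\sum_i\|Y_i\|_F^2$ in that block. With Lemma 3.8, this gives
$$\mathbb E_{x,b}\,\mathsf D\big(\mathcal A(A_x),\mathcal A(A_{x'})\big)\ge\tfrac23\beta^2h-64c_0h=\tfrac13\beta^2h.$$
Deleting any of the $R+1$ copies in block $b$ turns $A_x$ into $A_{x'}$. Therefore some $A_x$ with $n$ rows has average sensitivity at least
$$\frac Rn\cdot\frac B2\cdot\frac{\beta^2h}3\ge\frac{\beta^2}{12}\cdot\frac{kR}n .$$

It remains to choose $h$ and $R$. Let $\rho=k/(\varepsilon n)$.

- If $\rho\le64/c_0^2$, take $h=1$ and $R=\lfloor\min\{n/(2k),\,c_0/(4\varepsilon)\}\rfloor$. Then (5) holds, and $kR/n\ge\min\{\frac14,c_0\rho/8\}\ge c\log(1+\rho)$.
- Otherwise, take $h=\min\{k,\lfloor\log_8(c_0\rho)\rfloor\}$ and $R=\lfloor nh/(2k)\rfloor$. Then $\varepsilon R4^h\le8^h/\rho\le c_0$, so (5) holds. Also $kR/n\ge h/4\ge c\min\{k,\log(1+\rho)\}$. ∎

### 3.3 Sample computation

Let $d=2$ and $k=1$. Take $R\ge2$ copies each of $e_1/\sqrt R$ and $e_2/\sqrt R$, so that $G=I$. After a deletion, exact PCA must return the other coordinate axis. Its average sensitivity is therefore exactly $1$ for every $R$, however it breaks the tie.

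For subspace iteration, delete a copy of $e_2/\sqrt R$ and put $s=(1-1/R)^q$. The coupling of Lemma 3.6 sends a uniform angle $\phi$ to the angle $\phi'$ with $\tan\phi'=s\tan\phi$. Its cost is
$$2(1-s)^2\,\mathbb E\frac{\cos^2\phi\,\sin^2\phi}{\cos^2\phi+s^2\sin^2\phi}=\Big(\frac{1-s}{1+s}\Big)^2.$$
Since $\mathbb EP'_{11}=1/(1+s)$, Jensen's inequality shows that every coupling costs at least half as much. The cost tends to zero as $R/q\to\infty$, and it is of constant order when $R=q$. Padding the case $R=q$ to $n$ rows gives average sensitivity of order $q/n$, matching Theorem 3.1(a).

### 3.4 Discussions

The couplings give a dynamic algorithm. After an insertion or deletion, sample the new subspace from the coupling, conditionally on the old one. For any update sequence fixed in advance, the current subspace then has exactly the law of a fresh run on the current data. Its expected recourse is $O(\log(1+q))$ at every update. This covers sliding windows, which [7] lists as future work, provided the window is stored. We make no claim about space.

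For real rows arriving in random order, the newest row is uniform among those seen. The expected total recourse is therefore at most
$$C\sum_{t\le n}\log(1+qk/t)=O\big(qk\log(2+n/(qk))\big).$$

The result also applies in the setting of [1]. Inserting a simplex $\sigma$ adds $(\partial\sigma)(\partial\sigma)^\top$ to the up-Laplacian $\Delta$ on its facets' dimension. For $\eta>0$, the low-frequency space $\operatorname{range}((\Delta+\eta I)^{-q}\Omega)$ is distributed as the orthogonal complement of a subspace-iteration output. By Lemma 3.5, its law moves by $O(\log(1+q))$ in $\mathsf D$, whatever the size of the complex or the weight of the simplex.

## 4 Conclusion

We have determined, up to absolute constants, the optimal average and worst-case sensitivity of approximate PCA without an eigengap. Gaussian subspace iteration attains both. The upper bound holds because a rank-one update sweeps each spectral level at most once. The lower bound holds because one update can act at every scale around the $k$-th eigenvalue.

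Two questions remain. For relative error, the factor $\log 2k$ inside our upper bound has no counterpart in the lower bound. Also, our couplings depend on the pair of inputs, as the earth mover's definition permits. We have not shown that any algorithm attains the same rates with one random seed shared across all inputs.
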